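\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error bounds of robust mean estimators with Gaussian width\\ and a sharp VC-dimension remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean estimation in an arbitrary norm from $N$ adversarially contaminated observations with a finite, unknown covariance. The known VC bound for median-of-means has the complexity term $R\sqrt{V/N}$, where $R^2$ is the weak variance and $V$ is the VC dimension of a norming set. Under the same assumptions, we replace it by the Gaussian term $w/\sqrt N$, where $w$ is the Gaussian width, plus a remainder that involves only $V$ and the tails of one-dimensional marginals. With $p$ moments the remainder is of order at most $(V/N)^{1-1/p}$. With two moments, $V$ improves to $V/\log(e+VR^2/w^2)$. The estimator is not given $V$ or any moment, and it also attains the known Rademacher bound. A matching minimax lower bound shows that the result cannot be improved, up to constants, as a function of these parameters.
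\end{abstract}

\section{Introduction}

The sample average is a poor estimator of a mean when the tails are heavy or some observations are corrupted. On the real line, a finite variance is enough for other estimators to reach Gaussian accuracy at a prescribed confidence $1-\delta$ \cite{Catoni,DLLO}. The same holds for random vectors in the Euclidean norm \cite{LM-euclid,LM-trim}.

General norms are harder. Let $\|x\|=\sup_{v\in T}\ip xv$ for a symmetric set $T\subset\RR^d$, let $Y$ have mean $\mu$, and let $G$ be the centered Gaussian vector with the covariance of $Y$. Put $w=\E\|G\|$ and $R^2=\sup_{v\in T}\E\ip{Y-\mu}v^2$. For Gaussian data, the optimal error is of order
\begin{equation}\label{eq:gauss}
\frac{w}{\sqrt N}+R\sqrt{\frac{\log(1/\delta)}N},
\end{equation}
see \cite{DL}. For arbitrary laws with a finite covariance, two kinds of bounds are known.

In the first kind, $w/\sqrt N$ is replaced by the Rademacher complexity $\Rad$, which is comparable to the expected error of the sample average. Lugosi and Mendelson \cite{LM-norm} started this line with a median-of-means (MOM) estimator, and it was continued in \cite{Minsker,DL}. If a fraction $\varepsilon$ of the sample is corrupted, the trimmed mean of Oliveira and Resende \cite{OR} has error at most a constant times
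\begin{equation}\label{eq:rad}
\Rad+R\sqrt{\frac{\log(1/\delta)}N}+R_p\,\varepsilon^{1-1/p},
\qquad R_p^p=\sup_{v\in T}\E|\ip{Y-\mu}v|^p .
\end{equation}
Under heavy tails, $\Rad$ can exceed the optimal error by a power of the dimension \cite{ACHLZ}.

The second kind uses the VC dimension $V$ of the half-spaces with normal vectors in $T$. It was introduced by Depersin \cite{Depersin}. In the main theorem of Wang, Chen, Wang and Zhang \cite[Theorem 1]{WCWZ}, which also allows a constraint on $\mu$, a MOM estimator has error at most a constant times
\begin{equation}\label{eq:vc}
R\left(\sqrt{\frac VN}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt\varepsilon\right).
\end{equation}
One always has $w\lesssim R\sqrt V$, and the ratio of the two sides can be of order $\sqrt V$. Neither of (\ref{eq:rad}) and (\ref{eq:vc}) implies the other.

\begin{remark}[Gaussian width under further assumptions]\label{rem:prior}
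Bartl and Mendelson \cite{BM} reach the Gaussian rate by generic chaining, provided that the $L_2$ distances between the marginals are known up to a constant factor. The work closest to ours is that of Resende \cite{Resende}, who obtains a Gaussian width bound for the trimmed mean from a Gaussian approximation over VC classes. That approximation \cite[Theorem 2.6]{Resende} requires $p>2$ moments and a lower bound on the variances of all marginals. With these parameters fixed, its error bound is small only when $N^{1-2/p}\gg(V\log N)^{5-2/p}$.
\end{remark}

\paragraph{Motivation.}
The bound (\ref{eq:vc}) charges every distribution for the least favorable covariance and the least favorable tails. We ask how much of the term $R\sqrt{V/N}$ is really needed once both are taken into account, and whether the answer can be reached without knowing either of them.

\paragraph{Our contributions.}
We keep the assumptions of \cite{WCWZ}. The tails are described by a function $\rho$, defined in Section \ref{sec:clip}, which satisfies $\rho(t)\le R\sqrt t$ and $\rho(t)\le2R_pt^{1-1/p}$. For $V\le cN$, the results are as follows.
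\begin{itemize}
\item In (\ref{eq:vc}) we replace $R\sqrt\varepsilon$ by $\rho(\varepsilon)$, and $R\sqrt{V/N}$ by
\[
\Gamma_N=\min_{1\le k\le V}\left\{e^{V/k}\frac w{\sqrt N}+\rho\Big(\frac kN\Big)\right\}\ \le\ \frac{e\,w}{\sqrt N}+\rho\Big(\frac VN\Big).
\]
For instance, if $R_4\lesssim R$ and $\varepsilon=0$, the rate (\ref{eq:gauss}) is reached once $N\gtrsim V^3$. The condition in Remark \ref{rem:prior} reads $N\gg(V\log N)^9$ in this case.
\item A single estimator, which does not use $V$, attains $\min\{\Gamma_N,\Rad\}$. It satisfies both (\ref{eq:rad}) and (\ref{eq:vc}), and it can beat both by a power of $N$.
\item We prove a matching minimax lower bound for every order of $V$.
\end{itemize}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:mean} contains the estimator and the main theorem, Section \ref{sec:cov} applies it to covariance matrices, and Section \ref{sec:lower} gives the lower bound. The main proofs are in the appendix.

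\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
The letters $C,c$, with or without indices, denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. The variables $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of everything else.

Fix a norm $\|\cdot\|$ on $\RR^d$, a closed set $\mathcal U\subset\RR^d$ known to contain the mean, and a bounded symmetric set $T\ne\{0\}$ such that
\[
\|y-y'\|=\|y-y'\|_T\quad\text{for all }y,y'\in\mathcal U,\qquad\text{where }\|x\|_T=\sup_{v\in T}\ip xv .
\]
The set $T$ plays the role of $\mathcal B_0^*(\mathcal U)$ in \cite{WCWZ}. For $\mathcal U=\RR^d$, one may take the extreme points of the dual unit ball. For measurability we replace $T$ by a countable dense symmetric subset.

\subsection{VC dimension}
\begin{definition}
$\mathrm{VC}(T)$ is the largest $n$ for which there are $x_1,\dots,x_n\in\RR^d$ such that the vectors $(\mathbf 1\{\ip{x_i}v\ge0\})_{i\le n}$, $v\in T$, exhaust $\{0,1\}^n$.
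\end{definition}
Throughout, $V$ is any number with $V\ge\mathrm{VC}(T)$. In particular $V\ge1$.

\subsection{Contamination model}
The clean vectors $Y,Y_1,Y_2,\dots$ are i.i.d.\ with mean $\mu\in\mathcal U$ and finite covariance $\Sigma$. An adversary inspects $Y_1,\dots,Y_N$ and changes at most $\varepsilon N$ of them. We observe the result $X_1,\dots,X_N$. With $Z=Y-\mu$, $Z_i=Y_i-\mu$ and $G\sim\mathcal N(0,\Sigma)$, put
\[
w=\E\|G\|_T,\qquad R_p=\sup_{v\in T}\big(\E|\ip Zv|^p\big)^{1/p},\qquad R=R_2,\qquad
\Rad=\E\Big\|\frac1N\sum_{i=1}^N\xi_iZ_i\Big\|_T .
\]

\subsection{Clipped means}\label{sec:clip}
Let $\phi_M(x)=\max\{-M,\min\{x,M\}\}$. The bias and the fluctuation of averages clipped at level $M$ are measured by
\[
b(M)=\sup_{v\in T}\E\big(|\ip Zv|-M\big)_+,\qquad
\Rad(M)=\frac1N\,\E\sup_{v\in T}\sum_{i=1}^N\xi_i\phi_M(\ip{Z_i}v).
\]
By the contraction principle, $\Rad(M)$ is nondecreasing in $M$ and is at most $\Rad$.

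\begin{definition}[Tail function]
For $t\ge0$, let $\rho(t)=\inf_{M\ge0}\{Mt+b(M)\}$.
\end{definition}

This function is closely related to the resilience of \cite{SCV}. It is nonnegative, nondecreasing and concave, and hence subadditive. For $x\ge0$ and $p\geq1$ we have $(x-M)_+\le x^2/(4M)$ and $(x-M)_+\le x^p/M^{p-1}$. Therefore
\begin{equation}\label{eq:rho}
\rho(t)\le R\sqrt t,\qquad \rho(t)\le2R_p\,t^{1-1/p}.
\end{equation}
For $t>0$ the infimum is attained at some $M\le\rho(t)/t$. Since $b$ is nonincreasing,
\begin{equation}\label{eq:brho}
b(L)\le\rho(t)\qquad\text{whenever }L\ge\rho(t)/t .
\end{equation}

\section{Mean estimation}\label{sec:mean}

We use Huber's scores \cite{Huber} at all clipping levels at once.

\begin{definition}[The estimator]\label{def:est}
Let $n=\lfloor N/2\rfloor$ and $\tau=\varepsilon+\log(8/\delta)/N$. For $M>0$, $v\in T$ and $\theta\in\RR$, define
\begin{gather*}
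S_M(v,\theta)=\sum_{i=1}^N\phi_M(\ip{X_i}v-\theta),\qquad
\widehat E(M)=\frac1M\,\E_\xi\sup_{v\in T}\sum_{i=1}^n\xi_i\phi_M(\ip{X_{2i}-X_{2i-1}}v),\\
\widehat r(M)=1200\,M\Big(N\tau+\sup_{M'\ge M}\widehat E(M')\Big).
\end{gather*}
Say that $\theta$ is \emph{too small for $v$} if there is a level $M>0$ such that
\[
S_M(v,\theta)>\widehat r(M)\qquad\text{and}\qquad S_{M'}(v,\theta)\ge-\widehat r(M')\ \text{ for all }M'\ge M .
\]
Let $\widehat\theta(v)$ be the supremum of the numbers that are too small for $v$, and let
\[
\widehat\mu\in\arg\min_{y\in\mathcal U}\ \sup_{v\in T}|\widehat\theta(v)-\ip yv| .
\]
A minimizer exists if $\sup_v|\widehat\theta(v)|<\infty$. Otherwise $\widehat\mu$ is a fixed point of $\mathcal U$.
\end{definition}

A level has an opinion on $\theta$ only when its score exceeds an estimate of its own noise. When levels disagree, the larger one prevails, because it has the smaller bias. This is a variant of Lepski's method \cite{Lepski} with Rademacher penalties \cite{Koltchinskii}. The last step, from marginals to a vector, is the usual one \cite{LM-norm,Minsker}. The estimator depends only on the data and on $T$, $\mathcal U$, $\delta$ and $\varepsilon$.

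\begin{theorem}\label{thm:main}
There are universal constants $c\in(0,1)$ and $C$ with the following property. Let $\delta\in[e^{-cN},1/2]$ and $\varepsilon\le c$, and put
\begin{equation}\label{eq:Gamma}
\Gamma_N=\inf_{1\le k\le V\wedge cN}\left\{e^{V/k}\frac w{\sqrt N}+\rho\Big(\frac kN\Big)\right\},
\end{equation}
where $k$ is real and $\inf\emptyset=\infty$. For every law with finite covariance and mean $\mu\in\mathcal U$, and every contamination, with probability at least $1-\delta$,
\[
\|\widehat\mu-\mu\|\le C\left(\min\{\Gamma_N,\Rad\}+R\sqrt{\frac{\log(1/\delta)}N}+\rho(\varepsilon)\right).
\]
\end{theorem}

The theorem is a combination of two statements. The first compares the clipped Rademacher complexity with the Gaussian width. It contains no factor $\log N$ or $\log d$.

\begin{proposition}\label{prop:compare}
For all $M>0$ and $1\le k\le V$,
\[
\Rad(M)\lesssim e^{V/k}\frac w{\sqrt N}+\frac{Mk}N .
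\]
\end{proposition}

The second says that the estimator does as well as any level at which both bias and fluctuation are small.

\begin{proposition}\label{prop:oracle}
There is a universal $c_0>0$ such that the following holds. If $L>0$ and $t\in[\tau,c_0]$ satisfy $b(L)\le Lt$ and $\Rad(3L)\le Lt$, then with probability at least $1-\delta$,
\[
\sup_{v\in T}|\widehat\theta(v)-\ip\mu v|\lesssim Lt+R\sqrt{\frac{\log(8/\delta)}N}.
\]
\end{proposition}

The bound (\ref{eq:vc}) implicitly requires $V/N$ and $\varepsilon$ to be below a constant, since MOM cannot use more than $N$ blocks. In that range Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:moments}
In the setting of Theorem \ref{thm:main}, let $V\le cN$ and $R>0$. With probability at least $1-\delta$,
\begin{align}
\|\widehat\mu-\mu\|&\lesssim\frac w{\sqrt N}+R\sqrt{\frac{\log(1/\delta)}N}+\inf_{p\ge2}R_p\Big(\frac VN+\varepsilon\Big)^{1-1/p},\label{eq:p}\\
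\|\widehat\mu-\mu\|&\lesssim R\left(\sqrt{\frac{V}{N\log(e+VR^2/w^2)}}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt\varepsilon\right).\label{eq:two}
\end{align}
\end{corollary}

\begin{proof}
For (\ref{eq:p}), take $k=V$ and use (\ref{eq:rho}). For (\ref{eq:two}), let $x=VR^2/w^2$. Then $x\le2V$, because $w\ge R\sqrt{2/\pi}$. If $x\le e^4$, take $k=V$ and use $w\lesssim R\sqrt V$ (Lemma \ref{lem:affine}). Otherwise take $k=4V/\log x\in[1,V]$, for which $e^{V/k}w=R\sqrt V\,x^{-1/4}\lesssim R\sqrt k$.
\end{proof}

As an illustration, let $\mathcal U$ be the set of $s$-sparse vectors, with $2s\le d$ and the Euclidean norm. Let $T$ be the set of $2s$-sparse unit vectors. If $m\ge2s$ points are shattered, Sauer's lemma on each coordinate subspace gives $2^m\le\binom d{2s}(em/2s)^{2s}$. Hence $\mathrm{VC}(T)\lesssim s\log(ed/s)$.

\begin{corollary}\label{cor:sparse}
Let $\delta,\varepsilon$ be as in Theorem \ref{thm:main} and let $p\ge2$. If $\mu$ is $s$-sparse and $N\ge Cs\log(ed/s)$, then with probability at least $1-\delta$,
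\[
\|\widehat\mu-\mu\|_2\lesssim\frac{\E\max_{|I|=2s}\|G_I\|_2}{\sqrt N}+R\sqrt{\frac{\log(1/\delta)}N}+R_p\Big(\frac{s\log(ed/s)}N+\varepsilon\Big)^{1-1/p}.
\]
\end{corollary}

\begin{remark}[A polynomial gain]
In the sparse problem, let $N$ be large, $d=N^4+1$, $s=\lceil\sqrt N/\log N\rceil$, $\varepsilon=0$ and $\delta=1/4$. Then $\mathrm{VC}(T)\asymp\sqrt N$, where the lower bound follows from Lemma \ref{lem:affine}(b) with the identity covariance. Let $Z=\xi_1e_1+N\xi_2e_J$, with $J$ uniform on $\{2,\dots,d\}$. The covariance is $\mathrm{diag}(1,N^{-2},\dots,N^{-2})$, so $R=1$ and $w\asymp1$. Also $b(1)\le\sqrt{2s}/N^3$, so $\rho(t)\le t+\sqrt{2s}/N^3$. Finally $\Rad\ge1/2$, because the index $J$ of the first observation is repeated with probability at most $N^{-3}$. Thus (\ref{eq:rad}) does not tend to zero and (\ref{eq:vc}) is of order $N^{-1/4}$, while Theorem \ref{thm:main} gives $N^{-1/2}$.
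\end{remark}

\section{Covariance estimation}\label{sec:cov}

Suppose that $Y$ is centered and has finite fourth moments. We apply Definition \ref{def:est} to the matrices $X_i\otimes X_i$, with the operator norm on symmetric matrices and $T=\{\pm x\otimes x:\|x\|_2=1\}$. Call the result $\widehat\Sigma$. By Warren's theorem in the form of \cite{GJ}, $m\ge d$ quadratic polynomials in $d$ variables have at most $(16em/d)^d$ sign patterns. Hence $\mathrm{VC}(T)\lesssim d$.

Let $\mathbb G$ be the centered Gaussian matrix whose entries have the same covariances as those of $Y\otimes Y$, and let $\sigma_p^p=\sup_{\|x\|_2=1}\E|\ip Yx^2-\ip{\Sigma x}x|^p$. Then (\ref{eq:p}) becomes the following.

\begin{corollary}
Let $\delta,\varepsilon$ be as in Theorem \ref{thm:main} and let $N\ge Cd$. With probability at least $1-\delta$,
\[
\|\widehat\Sigma-\Sigma\|_{op}\lesssim\frac{\E\|\mathbb G\|_{op}}{\sqrt N}+\sigma_2\sqrt{\frac{\log(1/\delta)}N}+\inf_{p\ge2}\sigma_p\Big(\frac dN+\varepsilon\Big)^{1-1/p}.
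\]
\end{corollary}

Since $\E\|\mathbb G\|_{op}\lesssim\sigma_2\sqrt d$, the choice $p=2$ recovers the rate of \cite[Theorem 2]{WCWZ}. As there, no equivalence of moments is assumed.

\section{Lower bound}\label{sec:lower}

Let $V\ge5$ be an integer, $d=2^{V-1}$, $\mathcal U=\RR^d$ and $T=\{\pm e_1,\dots,\pm e_d\}$. The norm is $\|\cdot\|_\infty$, and $\mathrm{VC}(T)\le\log_2|T|=V$. Fix numbers $0<R_0\le w_0\le R_0\sqrt V$ and a nondecreasing concave function $\rho_0$ on $[0,1]$ with $R_0t\le\rho_0(t)\le R_0\sqrt t$. An example is $\rho_0(t)=\min\{R_0\sqrt t,At^{1-1/p}\}$ with $A\ge R_0$ and $p\ge2$.

Let $\mathcal P$ be the set of laws with $R\le R_0$, $w\le w_0$ and $\rho\le\rho_0$ on $[0,1]$. Let $\Gamma_N^0$ be the quantity (\ref{eq:Gamma}) computed from $w_0$ and $\rho_0$.

\begin{theorem}\label{thm:lower}
With $c$ as in Theorem \ref{thm:main}, let $V\le cN$, $\varepsilon\le c$ and $\delta\in[e^{-cN},1/8]$. For every estimator $\widetilde\mu$ there are a law in $\mathcal P$ and a contamination such that, with probability greater than $\delta$,
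\[
\|\widetilde\mu-\mu\|_\infty\gtrsim\Gamma_N^0+R_0\sqrt{\frac{\log(1/\delta)}N}+\rho_0(\varepsilon).
\]
If $\rho_0(t)\le At^{1-1/p}$ on $[0,1]$ for some $p\ge2$, the law can be chosen with $R_p\le A$.
\end{theorem}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:lower} determine the minimax error over $\mathcal P$ up to universal constants. In particular, the logarithm in (\ref{eq:two}) is exact. Moreover, $\Gamma_N^0$ is of order $w_0/\sqrt N$ if and only if $\rho_0(V/N)$ is at most of that order. So the sample size $V^3$ from the introduction is also necessary when $R_4\asymp w\asymp R$.
\end{remark}

\section{Discussion}

In Theorem \ref{thm:main} the VC dimension limits the number of observations that must be clipped in each direction, and its cost is the bias caused by this clipping. The remaining fluctuation is controlled by the Gaussian width.

The lower bound concerns the least favorable norm with a given VC dimension. We do not claim optimality for each individual norm. For $\ell_q$ norms with $2<q<\infty$, for instance, coordinate-wise methods can outperform methods that test the whole dual sphere \cite{ACHLZ}. Unlike \cite{Resende}, we do not approximate the distribution of the error. We have not optimized constants, and we give no efficient algorithm for computing $\widehat\mu$.

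\appendix
\section{Appendix: Lemmas and Technical Proofs}

We use the following standard facts. In them, $W_1,\dots,W_n$ are i.i.d.\ and the function classes are countable.

\begin{enumerate}
\item[(F1)] \emph{Symmetrization and contraction} \cite{BLM,LT}. We have $\E\sup_f\sum_i(f(W_i)-\E f)\le2\E\sup_f\sum_i\xi_if(W_i)$. For a bounded $F\subset\RR^n$ and $1$-Lipschitz functions $\psi_i$, we have $\E\sup_{f\in F}\sum_i\xi_i\psi_i(f_i)\le\E\sup_{f\in F}\sum_i\xi_if_i$.

\item[(F2)] \emph{Haussler's bound} \cite{Haussler}. In a Boolean class of VC dimension $D$, a family whose members pairwise disagree with probability at least $\eta$, under some probability measure, has at most $e(D+1)(2e/\eta)^D$ members.

\item[(F3)] \emph{Dudley and Sudakov} \cite{LT}. Let $F\subset\RR^n$ lie in the Euclidean ball of radius $r$ and have an $\eta r$-net of size at most $(2/\eta)^D$ for each $\eta\in(0,1]$. Then $\E\sup_{f\in F}\sum_i\xi_if_i\lesssim r\sqrt D$, and likewise with standard Gaussian multipliers. If $w>0$ and $k\ge1$, then $T$ contains a $C_1w/\sqrt k$-net for the seminorm $\|\Sigma^{1/2}\cdot\|_2$ with at most $e^k$ points.

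\item[(F4)] \emph{Self-bounding functions} \cite[Section 3.3 and Theorem 6.12]{BLM}. Let $H=\sup_f\sum_if(W_i)$ with $0\le f\le1$, or $H=\E_\xi\sup_f\sum_i\xi_if(W_i)$ with $|f|\le1$. Then $\PP(H>2\E H+2x)\le e^{-x}$ and $\PP(H<\E H/2)\le e^{-\E H/8}$.

\item[(F5)] \emph{Bousquet's inequality} \cite[Theorem 12.5]{BLM}. Let $H=\sup_f\sum_i(f(W_i)-\E f)$ with $|f|\le M$ and $\mathrm{Var}f\le\sigma^2$. With probability at least $1-e^{-x}$, $H\lesssim\E H+\sigma\sqrt{nx}+Mx$.

\item[(F6)] \emph{Generic chaining} \cite[Theorems 2.2.23 and 2.4.1]{Talagrand}. Suppose that a centered process on a finite set $T'\subset T$ satisfies
\[
\PP(|H_v-H_{v'}|\ge x)\le2\exp\big(-\min\{x^2/d_2(v,v')^2,\ x/d_1(v,v')\}\big)
\]
for two pseudometrics $d_1,d_2$. Then $\E\max_vH_v\lesssim\gamma_2(T',d_2)+\gamma_1(T',d_1)$, where $\gamma_1,\gamma_2$ are Talagrand's functionals. The majorizing measure theorem gives $\gamma_2(T',\|\Sigma^{1/2}\cdot\|_2)\lesssim w$. By definition, $\gamma_1(T',d_1)\lesssim\mathrm{diam}(T',d_1)(1+\log|T'|)$.
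\end{enumerate}

\begin{lemma}\label{lem:affine}
\emph{(a)} The functions $h_v(x,\theta)=\mathbf 1\{\ip xv\ge\theta\}$, $v\in T$, form a class of VC dimension at most $7V$ on $\RR^d\times\RR$. \emph{(b)} We have $w\lesssim R\sqrt V$.
\end{lemma}

\begin{proof}
(a) A shattered set has at most $V$ points with $\theta=0$. Multiplying a point by a positive number does not change its labels, so we may assume that the others have $\theta=\pm1$. Suppose that $(x_1,\theta),\dots,(x_{2j},\theta)$ are shattered. Giving the label $1$ to exactly one point in each consecutive pair shows that the $j$ differences $x_{2i}-x_{2i-1}$ are shattered by homogeneous half-spaces. Thus $j\le V$, and the set has at most $V+2(2V+1)\le7V$ points.

(b) Assume $R>0$, and take $(x,\theta)=(G,-Rg)$ with $g$ an independent standard Gaussian variable. Then $h_v\ne h_{v'}$ with probability $\alpha/\pi$, where $\alpha$ is the angle between $(\Sigma^{1/2}v,R)$ and $(\Sigma^{1/2}v',R)$. These vectors have length at most $\sqrt2R$, and they span a parallelogram of area at least $R\|\Sigma^{1/2}(v-v')\|_2$. Hence $\alpha\ge\sin\alpha\ge\|\Sigma^{1/2}(v-v')\|_2/(2R)$. By (a) and (F2), $\Sigma^{1/2}T$ has $\eta R$-nets of size at most $(2/\eta)^{CV}$. Now apply (F3).
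\end{proof}

The next lemma is a local entropy bound: the size of the packing depends on the ratio $\eta$ and not on the radius $r$. Local entropies are a known means of removing logarithms \cite{ZH}. Our bound uses the fact, also behind \cite{Depersin}, that $V$ controls half-spaces on sums of sample points as well as on the points themselves.

\begin{lemma}\label{lem:local}
Let $z_1,\dots,z_n,v_0\in\RR^d$, $r\ge1$ and $\eta\in(0,1]$. Put
$F=\{(\phi_1(\ip{z_i}{v-v_0}))_{i\le n}:v\in T\}$.
Every $\eta r$-separated subset of $\{f\in F:\|f\|_2\le r\}$ has at most $(2/\eta)^{CV}$ elements.
\end{lemma}

\begin{proof}
Put $q=1/(4r^2)$ and $L=3/\eta$. Let $\zeta_1,\dots,\zeta_n$ be independent, equal to each of $\pm1$ with probability $q/2$ and to $0$ otherwise. Let $U$ be independent and uniform on $[-L,L]$. Consider the random point $(x,\theta)$ with $x=\sum_i\zeta_iz_i$ and $\theta=\ip x{v_0}+U$.

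Let $f\ne f'$ be elements of the separated set, coming from $v$ and $v'$. Write $a_i=\ip{z_i}{v-v_0}$ and $W=\sum_i\zeta_ia_i$, and define $a_i'$, $W'$ in the same way. Then
\[
\PP\big(h_v(x,\theta)\ne h_{v'}(x,\theta)\big)=\frac{\E D}{2L},\qquad D=|\phi_L(W)-\phi_L(W')| .
\]
We show that $\E D\gtrsim\eta^3$. The probability above is then $\gtrsim\eta^4$, and the lemma follows from Lemma \ref{lem:affine}(a) and (F2).

Let $B=\{i:|a_i|\vee|a_i'|>1\}$. Since $|B|\le2r^2$, all $\zeta_i$ with $i\in B$ vanish with probability at least $1/2$. Let $W_0,W_0'$ be the parts of $W,W'$ indexed by $i\notin B$. For these indices $a_i=f_i$ and $a_i'=f_i'$. Thus $\E W_0^2\le1/4$ and $\E W_0^4\le3/16+1/4\le1$, and likewise for $W_0'$. At least one of the following cases occurs.

\emph{Case 1: $\sum_{i\notin B}(f_i-f_i')^2\ge\eta^2r^2/2$.} Then $\|W_0-W_0'\|_{L_2}\ge\eta/3$. Since $|y-\phi_L(y)|\le y^2/(4L)$,
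\[
\|\phi_L(W_0)-\phi_L(W_0')\|_{L_2}\ge\frac\eta3-\frac1{2L}=\frac\eta6 .
\]
This difference is bounded by $2L$, so $\E D\ge\frac12\cdot\frac1{2L}\cdot\frac{\eta^2}{36}=\eta^3/432$.

\emph{Case 2: $\sum_{i\in B}(f_i-f_i')^2\ge\eta^2r^2/2$.} For $i\in B$, let $\Omega_i$ be the event that
\[
\zeta_i=1,\qquad\zeta_j=0\ \ (j\in B\setminus\{i\}),\qquad|W_0|\vee|W_0'|\le1,\qquad(W_0-W_0')(a_i-a_i')\ge0 .
\]
These events are disjoint. By Chebyshev's inequality and the symmetry of $(W_0,W_0')$, each has probability at least $\frac q2\cdot\frac12\cdot\frac14$. If $a_i>a_i'$, then on $\Omega_i$
\[
D\ge\phi_L(a_i+W_0)-\phi_L(a_i'+W_0)\ge f_i-f_i',
\]
because $[-L-W_0,L-W_0]\supset[-1,1]$. Exchanging the roles of $v$ and $v'$, we get $D\ge|f_i-f_i'|$ on $\Omega_i$ in all cases. Since $|f_i-f_i'|\le2$, it follows that $\E D\ge\frac q{32}\sum_{i\in B}(f_i-f_i')^2\ge\eta^2/256$.
\end{proof}

To obtain the logarithmic gain we view the sample as a random part of a much larger one, a device from \cite{Devroye}, and we apply this recursively.

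\begin{lemma}\label{lem:count}
Let $\pi:T\to\RR^d$ take at most $e^V$ values, let $M'>0$ and $1\le\lambda\le V$, and put $f_v(z)=\phi_1(\ip z{v-\pi v}/M')$. If $N\,\E f_v(Z)^2\le Ve^{-\lambda}$ for all $v\in T$, then
\[
\E\sup_{v\in T}\sum_{i=1}^Nf_v(Z_i)^2\lesssim\frac V\lambda .
\]
\end{lemma}

\begin{proof}
For $n\ge N$ let $F_n=\{(f_v(Z_i))_{i\le n}:v\in T\}$, $Q_n=\sup_{f\in F_n}\|f\|_2^2$ and $H_n=\E Q_n$. Apply Lemma \ref{lem:local} to each set $\{v:\pi v=v_0\}$ and take the union of the resulting nets. This shows that, for $r^2\ge Q_n\vee1$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:net}
F_n\text{ contains an $\eta r$-net of size at most }(2/\eta)^{CV}.
\end{equation}
Put $\ell_n=\lambda-\log(n/N)$. If $\ell_n\ge1$, then $n\E f_v(Z)^2\le V$. By (F1), (F3) and (\ref{eq:net}) we get $H_n\le V+C\sqrt{V(H_n+1)}$. Hence
\begin{equation}\label{eq:crude}
H_n\le CV\qquad\text{whenever }\ell_n\ge1 .
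\end{equation}

Let $h$ be the maximum of $\ell_nH_n/V$ over the finitely many $n\ge N$ with $\ell_n\ge1$. It suffices to show that $h\le C$. Fix a maximizing $n$ and write $\ell=\ell_n$. If $\ell\le4$, we are done by (\ref{eq:crude}).

Otherwise let $m=\lfloor e^{\ell/2}\rfloor$ and $a=V/\ell\ge1$. Then $\ell/4\le\log m\le\ell/2$. So $\ell_{mn}\ge\ell/2$, and $H_{mn}\le2ha$ by the definition of $h$. Condition on $Z_1,\dots,Z_{mn}$. By (\ref{eq:net}) with $r^2=Q_{mn}+a$, the set $F_{mn}$ contains a $\sqrt a$-net $\mathcal N$ with $\log|\mathcal N|\le CV\log(2+Q_{mn}/a)$.

Split $\{1,\dots,mn\}$ into $n$ groups of size $m$, and form $I$ by picking one index from each group, uniformly and independently. Since $m^y\le1+my$ for $y\in[0,1]$, each $f\in\mathcal N$ satisfies
\[
\E_I\,m^{\sum_{i\in I}f_i^2}\le\prod_{\text{groups }J}\Big(1+\sum_{i\in J}f_i^2\Big)\le e^{Q_{mn}} .
\]
By Jensen's inequality, $\E_I\max_{f\in\mathcal N}\sum_{i\in I}f_i^2\le(\log|\mathcal N|+Q_{mn})/\log m$. Unconditionally, $(Z_i)_{i\in I}$ is an i.i.d.\ sample of size $n$. Passing from $\mathcal N$ to $F_{mn}$ and using Jensen's inequality again, we obtain
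\[
ha=H_n\le2a+\frac8\ell\big(CV\log(2+2h)+H_{mn}\big).
\]
By (\ref{eq:crude}) this gives $h\le C+C\log(2+2h)$, so $h$ is bounded by a universal constant.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
We may assume $w>0$. Put $\lambda=V/k\in[1,V]$. Since $\Rad(M)$ is nondecreasing in $M$, it suffices to prove that
\[
N\Rad(M)\lesssim Mk\qquad\text{when }Mk\ge C_1e^\lambda w\sqrt N .
\]
As in \cite{LM-norm}, we start from a Sudakov net. By (F3) there are $T'\subset T$ with $|T'|\le e^k$ and a map $\pi:T\to T'$ with $\|\Sigma^{1/2}(v-\pi v)\|_2\le C_1w/\sqrt k$. Define $f_v$ as in Lemma \ref{lem:count}, with $M'=M/\sqrt\lambda$. Then
\[
N\,\E f_v(Z)^2\le\frac{NC_1^2w^2\lambda}{kM^2}\le k\lambda e^{-2\lambda}\le Ve^{-\lambda}.
\]
Hence $Q=\sup_v\sum_{i\le N}f_v(Z_i)^2$ satisfies $\E Q\lesssim k$. Write
\[
\phi_M(\ip zv)=\phi_M(\ip z{\pi v})+g_v(z)+g_v'(z),
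\]
where $g_v(z)=\phi_M\big(\ip z{\pi v}+M'f_v(z)\big)-\phi_M(\ip z{\pi v})$. We bound the three Rademacher sums separately.

The first is indexed by $T'$. By Bernstein's inequality it satisfies the hypothesis of (F6) with $d_2(v,v')=2\sqrt N\|\Sigma^{1/2}(v-v')\|_2$ and $d_1(v,v')=3M\mathbf 1\{v\ne v'\}$. Its expected maximum is therefore $\lesssim w\sqrt N+Mk\lesssim Mk$.

For the second, fix the value of $\pi v$. The vector $(g_v(Z_i)/M')_{i\le N}$ is then the image of $(f_v(Z_i))_{i\le N}$ under a $1$-Lipschitz map that fixes $0$. So these vectors have norm at most $\sqrt Q$, and the nets used for (\ref{eq:net}) are mapped to nets for them. By (F3),
\[
\E\sup_v\sum_i\xi_ig_v(Z_i)\lesssim M'\,\E\sqrt{V(Q+1)}\lesssim M'\sqrt{Vk}=Mk .
\]

For the third, $g_v'(z)=0$ unless $|\ip z{v-\pi v}|>M'$, and in that case $f_v(z)^2=1$. Thus $|g_v'|\le2Mf_v^2$, and this sum contributes at most $2M\E Q\lesssim Mk$.
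\end{proof}

\subsection{Proof of Proposition \ref{prop:oracle}}

For one fixed level, the method of counting clipped points through a Rademacher average comes from \cite{LM-trim,OR}. Here all large levels must be controlled together, without a loss from the union bound.

\begin{proof}
Write $u=\log(8/\delta)$, $z_{iv}=\ip{Z_i}v$, $\mu_v=\ip\mu v$, and
\[
\beta=NLt,\qquad\beta'=\beta+(R\wedge L)\sqrt{Nu}.
\]
Note that $u\le Nt$ and $\varepsilon\le t$. Let $E(M)$ be $\widehat E(M)$ computed from the clean sample, so that $|\widehat E(M)-E(M)|\le2\varepsilon N$ for all $M$. Every event whose probability we bound depends on the clean sample only.

\emph{Step 1: $E$ detects large observations.} For $M\ge L$ define
\[
g_M(x)=(|x|-3L)_+\wedge M,\qquad A(M)=\frac1M\sup_v\sum_{i=1}^Ng_M(z_{iv}),\qquad a(M)=\E A(M).
\]
The function $\tilde g_M(x)=(|\phi_{M+2L}(x)|-2L)_+$ satisfies
\[
g_M(x)-(|x'|-L)_+\le\tilde g_M(x-x')\le(|x|-L)_++(|x'|-L)_+ .
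\]
We use $N\le3n$, the left inequality, and Jensen's inequality in the odd-indexed variables. We then use the right inequality and (F1). This gives
\begin{align*}
Ma(M)&\le3\Big(nb(L)+\E\sup_v\sum_{i=1}^n\tilde g_M(z_{2i,v}-z_{2i-1,v})\Big)\\
&\le9nb(L)+6(M+2L)\,\E E(M+2L).
\end{align*}
Therefore
\begin{equation}\label{eq:aE}
a(M)\le5\beta/M+18\,\E E(M+2L)\qquad(M\ge L).
\end{equation}

\emph{Step 2: all levels at once.} Both $A$ and $a$ are continuous, nonincreasing and bounded by $N$, and $a(M)\to0$ as $M\to\infty$. For $j\ge0$ put
\[
k_j=288\cdot2^ju,\qquad M_j=\min\{M\ge L:a(M)\le k_j\}.
\]
The sequence $M_j$ is deterministic, nonincreasing and eventually equal to $L$. If $M_j>L$, then $a(M_j)=k_j$. If in addition $M_jk_j\ge10\beta$, then (\ref{eq:aE}) gives $\E E(M_j+2L)\ge k_j/36$. By (F4), outside an event of probability at most $2\sum_je^{-2^ju}\le4e^{-u}$, we have for all $j$
\[
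A(M_j)\le4k_j,\qquad\text{and}\qquad E(M_j+2L)\ge k_j/72\ \text{ if $M_j>L$ and $M_jk_j\ge10\beta$}.
\]
Let $M\ge L$. If $M\ge M_0$, then $A(M)\le1152u$. Otherwise $M_{j+1}\le M<M_j$ for some $j$, and $A(M)\le8k_j$. If $M_jk_j<10\beta$, this gives $MA(M)\le80\beta$. If not, it gives
\[
A(M)\le576E(M_j+2L)\le576\sup_{M'\ge M}\widehat E(M')+1152\varepsilon N .
\]
In all cases,
\begin{equation}\label{eq:valid}
MA(M)+2M\varepsilon N\le\widehat r(M)+80\beta\qquad(M\ge L).
\end{equation}

\emph{Step 3: the scores at the true mean.} We have $|\E\phi_{3L}(z_{1v})|\le b(L)\le Lt$. By (F1), (F5) and the symmetry of $T$, with probability at least $1-e^{-u}$,
\[
\sup_v\Big|\sum_i\phi_{3L}(z_{iv})\Big|\lesssim\beta+N\Rad(3L)+(R\wedge L)\sqrt{Nu}+Lu\lesssim\beta' .
\]
For $M\ge3L$ we have $|\phi_M-\phi_{3L}|\le g_M$, and the contamination changes $S_M$ by at most $2M\varepsilon N$. So (\ref{eq:valid}) yields
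\begin{equation}\label{eq:score}
|S_M(v,\mu_v)|\le\widehat r(M)+C_2\beta'\qquad(v\in T,\ M\ge3L).
\end{equation}

\emph{Step 4: the threshold at level $3L$ is small.} Let
\[
B=\frac1L\sup_v\sum_{i=1}^N\big((|z_{iv}|-L)_+\wedge L\big),\qquad
B'=\frac1{2L}\E_\xi\sup_v\sum_{i=1}^n\xi_i\big(\phi_L(z_{2i,v})-\phi_L(z_{2i-1,v})\big).
\]
By (F1), $\E B\le N(b(L)+2\Rad(2L))/L\le3Nt$. Also $\E B'\le N\Rad(L)/L\le Nt$. By (F4), $B\le8Nt$ and $B'\le4Nt$ with probability at least $1-2e^{-u}$.

Let $M\ge3L$, and for real $x,x'$ put $y=(|x|-L)_+$ and $y'=(|x'|-L)_+$. The number $\phi_L(x)-\phi_L(x')$ is fixed by $\phi_M$, so
\[
\big|\phi_M(x-x')-\big(\phi_L(x)-\phi_L(x')\big)\big|\le(y+y')\wedge2M\le\frac{2M}L\,(y\wedge L+y'\wedge L).
\]
Hence $E(M)\le B'+2B\le20Nt$ for all $M\ge3L$. It follows that $0<\widehat r(3L)\lesssim\beta$.

\emph{Step 5: conclusion.} The events of Steps 2--4 hold together with probability at least $1-7e^{-u}\ge1-\delta$. On their intersection, put
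\[
\Delta=\frac2N\big(3\widehat r(3L)+C_2\beta'\big)\lesssim\frac{\beta'}N .
\]
Since $\beta'/N\le L(t+\sqrt t)$, we have $\Delta\le L$ if $c_0$ is small enough. For each $v$, at most $B+\varepsilon N\le9Nt\le N/2$ indices satisfy $|\ip{X_i}v-\mu_v|>2L$. For $M\ge3L$, the other summands of $S_M(v,\theta)$ have slope $-1$ in $\theta$ on $[\mu_v-L,\mu_v+L]$, and all summands are nonincreasing. Thus (\ref{eq:score}) gives, for all $M\ge3L$,
\[
S_M(v,\mu_v-\Delta)\ge3\widehat r(3L)-\widehat r(M),\qquad
S_M(v,\theta)\le\widehat r(M)-3\widehat r(3L)\quad(\theta\ge\mu_v+\Delta).
\]
The first inequality shows that $\mu_v-\Delta$ is too small for $v$, with the level $3L$ as witness. The second shows that no $\theta\ge\mu_v+\Delta$ is too small. Indeed, a level $M\ge3L$ has $S_M(v,\theta)<\widehat r(M)$, and a level $M<3L$ is overruled because $S_{3L}(v,\theta)<-\widehat r(3L)$. Hence $|\widehat\theta(v)-\mu_v|\le\Delta$ for all $v\in T$.
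\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Since $\mu\in\mathcal U$, the definition of $\widehat\mu$ gives $\|\widehat\mu-\mu\|\le2\sup_v|\widehat\theta(v)-\ip\mu v|$. We have $\log(8/\delta)\le4\log(1/\delta)$, so $\tau\le5c$. By subadditivity and (\ref{eq:rho}),
\begin{equation}\label{eq:tau}
\rho(\tau)\le\rho(\varepsilon)+2R\sqrt{\log(1/\delta)/N}.
\end{equation}
If $R=0$, Proposition \ref{prop:oracle} applies with $t=\tau$ and every $L>0$, and we let $L\to0$. Assume $R>0$.

Suppose that $\Rad\le\Gamma_N$. Take $t=\tau$ and $L=(\Rad+\rho(\tau))/\tau$. The hypotheses of Proposition \ref{prop:oracle} hold by (\ref{eq:brho}) and $\Rad(3L)\le\Rad$, and $Lt=\Rad+\rho(\tau)$.

Suppose that $\Gamma_N<\Rad$, and let $k$ attain the infimum in (\ref{eq:Gamma}). Put
\[
\alpha=\frac kN+\tau\le6c,\qquad L=\frac1\alpha\Big(e^{V/k}\frac w{\sqrt N}+\rho(\alpha)\Big).
\]
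Then $b(L)\le L\alpha$ by (\ref{eq:brho}). By Proposition \ref{prop:compare}, $\Rad(3L)\le C_3L\alpha$ for a universal $C_3\ge1$. If $c\le c_0/(6C_3)$, Proposition \ref{prop:oracle} applies with $t=C_3\alpha$, and $Lt\le C_3(\Gamma_N+\rho(\tau))$ by subadditivity.

In both cases (\ref{eq:tau}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use two testing bounds \cite[Chapter 2]{Tsybakov}. The first is Fano's inequality. Here $d\ge16$ and $\log d\ge V/2$. So if $N\,\mathrm{KL}(P_j\|P_0)\le V/8$ for $j=1,\dots,d$, and the means of $P_1,\dots,P_d$ are $2\Delta$-separated, then under some $P_j$ the error is at least $\Delta$ with probability at least $1/2$. The second concerns two laws $P,P'$ whose means are $2\Delta$ apart. Under one of them, the error is at least $\Delta$ with probability at least $\frac14\exp(-N\,\mathrm{KL}(P'\|P))$.

To check membership in $\mathcal P$, we use that the largest absolute value of $d$ centered Gaussian variables with variances at most $\sigma^2$ has expectation at most $\sigma\sqrt{2V}$. We also use that
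\begin{equation}\label{eq:member}
\rho(t)\le\min\{ht,\gamma\}\quad\text{and}\quad R_p^p\le h^{p-1}\gamma
\end{equation}
if each coordinate of $Z$ is bounded by $h$ and has absolute mean at most $\gamma$. For the first inequality, take $M=h$ and $M=0$ in the definition of $\rho$. Laws with rare large values, as used below, are a standard source of lower bounds in this subject \cite{DLLO}.

\begin{proof}
It suffices to obtain each of the three terms separately. We begin with $\Gamma_N^0$, which needs two constructions.

\emph{The Gaussian term.} Let the coordinates be independent with values $\pm h$, where $h=w_0/(2\sqrt V)\le R_0/2$. Under $P_0$ they are centered. Under $P_j$, coordinate $j$ has mean $h\sqrt{V/(8N)}$ and the others are centered. Then $\mathrm{KL}(P_j\|P_0)\le V/(8N)$. These laws lie in $\mathcal P$, since $\|Z\|_\infty\le R_0$ and $w\le h\sqrt{2V}\le w_0$. Fano's inequality gives an error $\gtrsim w_0/\sqrt N$. If $e\,w_0/\sqrt N\ge\rho_0(V/N)$, this is $\gtrsim\Gamma_N^0$.

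\emph{The remainder.} Suppose that $e\,w_0/\sqrt N<\rho_0(V/N)$. Since $e^Vw_0/\sqrt N\ge\rho_0(1/N)$, continuity gives $k\in[1,V]$ with
\[
e^{V/k}w_0/\sqrt N=\rho_0(k/N)=:\gamma,
\]
and then $\Gamma_N^0\le2\gamma$. Put $\lambda=V/k$, $h=\gamma N/k$, $\alpha=k/(24N)$ and $q=e^{-3\lambda}$. Under $P_0$, let $Y=hB\cdot(B_1,\dots,B_d)$, where $B$ is Bernoulli$(\alpha)$, the $B_i$ are Bernoulli$(q)$, and all are independent. Under $P_j$, replace $B_j$ by $1$. By convexity, $\mathrm{KL}(P_j\|P_0)\le\alpha\log(1/q)=V/(8N)$. The means are separated by $h\alpha(1-q)\ge\gamma/48$. Fano's inequality gives an error of at least $\gamma/96$.

It remains to check that $P_j\in\mathcal P$. Coordinate $j$ has variance at most $h^2\alpha=\gamma^2N/(24k)\le R_0^2/24$. The others have variance at most $h^2\alpha q=w_0^2e^{-\lambda}/(24k)$. Hence $R\le R_0$ and
\[
w\le\frac{R_0}{\sqrt{24}}+w_0\sqrt{\frac{\lambda e^{-\lambda}}{12}}\le w_0 .
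\]
Each coordinate of $Z$ is bounded by $h$ and has absolute mean at most $2h\alpha\le\gamma$. Since $\rho_0$ is concave and nondecreasing, $\min\{ht,\gamma\}\le\rho_0(t)$. So $\rho\le\rho_0$ by (\ref{eq:member}).

\emph{The confidence term.} Let $Y$ take the values $\pm\frac12R_0e_1$. Let its mean be $0$ under $P$ and $\frac12R_0\kappa e_1$ under $P'$, where $\kappa^2=\log(1/\delta)/(4N)\le1$. Both laws lie in $\mathcal P$, and $\mathrm{KL}(P'\|P)\le\kappa^2$. Under one of them the error is at least $R_0\kappa/4$ with probability at least $\delta^{1/4}/4>\delta$.

\emph{The contamination term.} Let $\varepsilon>0$ and $Y=hBe_1$, where $h=\rho_0(\varepsilon)/\varepsilon$ and $B$ is Bernoulli$(\varepsilon/2)$. The variance is at most $R_0^2/2$, and (\ref{eq:member}) applies with $\gamma=\rho_0(\varepsilon)$. So this law lies in $\mathcal P$, as does the point mass at $0$. By Markov's inequality, with probability at least $1/2$ there are at most $\varepsilon N$ nonzero observations, and the adversary then sets them to $0$. The two means are $\rho_0(\varepsilon)/2$ apart. Hence under one of the two laws the error is at least $\rho_0(\varepsilon)/4$ with probability at least $1/4$.

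Finally, suppose that $\rho_0(t)\le At^{1-1/p}$. Taking $t=1$ gives $R_0\le A$, so $R_p\le A$ in the first and third constructions. In the other two, $\gamma=\rho_0(t)$ and $h=\rho_0(t)/t$ for some $t\in(0,1]$. Then (\ref{eq:member}) gives $R_p^p\le\rho_0(t)^p/t^{p-1}\le A^p$.
\end{proof}

\end{document}
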